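# Sampling Thresholds for Exact Tensor Completion with Fused Low-rankness and Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Visual tensors are often both low-rank (**L**) and smooth (**S**). The tensor correlated total variation (t-CTV) of Wang, Peng, Qin, Wang and Meng encodes both priors through the nuclear norms of $\gamma$ gradient tensors. Their completion theorem asserts exact recovery at a sampling rate of order $\nu\log^2N$, where $\nu$ measures rank and coherence and $N$ is the number of entries. We show that this is false as stated, and we replace it by upper and lower bounds that depend on smoothness. When the $\gamma$ smooth modes have equal length, the rate $(\nu+(\omega^2\nu)^{\gamma/(\gamma+1)})\log N$ suffices, where $\omega\le2$ measures the roughness of the singular vectors. For $\omega\le\nu^{1/(2\gamma)}$ this has order $\nu\log N$, which improves the asserted rate by a logarithm and is optimal. In general our bound is sharp up to one logarithm, and the exponent $\gamma/(\gamma+1)$ is exact. Adding one term to the regularizer gives the rate $\nu\log N$ without smoothness, provided the tensor itself is also incoherent.

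## 1 Introduction

Color images, videos and hyperspectral cubes are multiway arrays, and many of their entries may be lost during acquisition. Tensor completion (TC) asks for an unknown $\mathcal T_0\in\mathbb R^{n_1\times\cdots\times n_d}$ given its entries on a set $\Omega$. This is possible only with prior information. The **L** prior says that the array has few degrees of freedom globally. The **S** prior says that neighboring entries are close.

Wang et al. [1] combined the two by minimizing the t-CTV, the mean tensor nuclear norm (TNN) of the gradients along $\gamma$ chosen modes. Suppose each entry is observed independently with probability $p$, and let $N=n_1\cdots n_d$. In the notation of Section 5, their main completion result [1, Theorem 4] asserts exact recovery with high probability when the gradients are $\nu$-incoherent and
$$p\ge c_0\,\nu\log^2N. \tag{1}$$
For well-spread singular vectors, $\nu$ has the order of the rank divided by $\min(n_1,n_2)$.

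Condition (1) does not involve smoothness, and it has one more logarithm than coupon collecting suggests. We address both points.

1. We prove a recovery guarantee for the unchanged t-CTV model in terms of $\nu$ and a roughness parameter $\omega$. For sufficiently smooth tensors it improves (1) to the optimal $p\ge C\nu\log N$.

2. We prove a necessary condition that applies to each individual tensor. It shows that (1) is not sufficient. A rank-one $n\times n\times3$ checkerboard has $\nu\asymp1/n$ but needs $p\gtrsim n^{-2/3}$. So any valid improvement of (1) for this model needs a further hypothesis.

3. Under incoherence alone, and for smooth modes of equal length, the two bounds identify the worst-case rate as $\nu^{\gamma/(\gamma+1)}$, up to one logarithm.

4. As a by-product, adding the TNN of the tensor itself gives a parameter-free model with rate $\nu\log N$ at any roughness.

Section 2 discusses earlier work. Sections 3 and 4 set up the algebra and the regularizer. Section 5 states the results and Section 6 concludes. All proofs are in the appendices.

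## 2 Related Works

### 2.1 Low-rank tensor recovery

Exact matrix completion by the nuclear norm began with Candès and Recht [2] and Candès and Tao [3]. Using the golfing scheme of Gross [4], Chen [5] obtained the rate $\nu\log^2n$ under standard incoherence, and Ding and Chen [6] reduced the second logarithm. Hariri [7] and Yan et al. [8] recently reached the optimal rate $\nu\log n$. For the t-SVD of Kilmer and Martin [9], guarantees for TNN minimization appear in [10]–[12]. All of these results penalize the unknown itself, and not its differences.

### 2.2 Joint low-rank and smooth tensor recovery

Peng et al. [13] used nuclear norms of gradients for robust PCA, and [1] carried the idea to the high-order t-SVD. Related work gives error bounds for compressive measurements [14] and for noisy completion [15]. The product of rank and gradient sparsity in [1, Theorem 5] is an upper estimate of a necessary sample size, so it does not guarantee recovery. We know of no earlier counterexample to (1), and of no exact completion rate for t-CTV that quantifies the effect of smoothness.

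**Table 1.** Sampling rates up to constants, for smooth modes of equal length.

| Work | Model | Rate | Status |
|---|---|---|---|
| [7], [8] | matrix nuclear norm | $\nu\log N$ | optimal |
| [1] | t-CTV | $\nu\log^2N$ | false in general |
| This work | t-CTV, any roughness | $\nu^{\gamma/(\gamma+1)}\log N$ | optimal exponent |
| This work | t-CTV, $\omega\le\nu^{1/(2\gamma)}$ | $\nu\log N$ | optimal |
| This work | t-CTV plus TNN | $\nu\log N$ | any roughness |

## 3 High-order t-SVD Framework

Indices along mode $k$ lie in $\mathbb Z_{n_k}$. We assume $n_1,n_2\ge2$ and put $n_{(2)}=\min(n_1,n_2)$ and $\ell=n_3\cdots n_d$. An index is written $a=(i,j,t)$, where $t$ collects modes $3,\dots,d$. The corresponding unit tensor is $\mathfrak e_a$.

The transform is $F=\mathrm U_{n_d}\otimes\cdots\otimes\mathrm U_{n_3}$. Each factor is a discrete Fourier transform (DFT) matrix or a real matrix, and $\mathrm U_{n_k}^*\mathrm U_{n_k}=n_kI$. This scaling does not affect any minimizer below. Put $\kappa=\max_{s,t}|F_{st}|^2$. Then $\kappa=1$ for the DFT, and $\kappa\le2^{d-2}$ for the cosine transform.

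The *faces* of $\mathcal X$ are the matrices $X_s=\sum_tF_{st}\mathcal X(:,:,t)$. We write $\operatorname{av}_s=\ell^{-1}\sum_s$.

**Definition 1 (facewise operations, cf. [11]).** The tensors $\mathcal X\mathcal Y$, $\mathcal X^*$ and $\mathcal I$ have faces $X_sY_s$, $X_s^*$ and $I$. The tensor $\operatorname{sgn}\mathcal X$ has faces $U_sV_s^*$, where $X_s=U_s\Lambda_sV_s^*$ is a compact SVD. The TNN and the spectral norm are
$$\|\mathcal X\|_\circledast=\operatorname{av}_s\|X_s\|_*,\qquad\|\mathcal X\|=\max_s\|X_s\|.$$

These operations preserve real tensors, because conjugation only permutes the rows of $F$. Parseval's identity gives $\langle\mathcal X,\mathcal Y\rangle=\operatorname{av}_s\operatorname{tr}(X_s^*Y_s)$. Hence $|\langle\mathcal X,\mathcal Y\rangle|\le\|\mathcal X\|\,\|\mathcal Y\|_\circledast$.

We write $|\mathcal X|_r$ for the entrywise $\ell_r$ norm. A *horizontal slab* is the set of indices with a given $i$, and a *lateral slab* is the set with a given $j$. Let $\|\mathcal X\|_{\infty,2}$ be the maximum of $|\mathcal X_\Sigma|_2$ over all slabs $\Sigma$. For the two kinds of slab, $|\mathcal X_\Sigma|_2^2$ equals $\operatorname{av}_s\|e_i^{\mathrm T}X_s\|^2$ and $\operatorname{av}_s\|X_se_j\|^2$ respectively. Inverting $F$ gives
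$$|\mathcal X(i,j,t)|\le\sqrt\kappa\,\operatorname{av}_s|X_s(i,j)|. \tag{2}$$

## 4 Tensor Correlated Total Variation

Let $D$ be the cyclic difference matrix, $(Dx)_i=x_{i+1}-x_i$, and let $\nabla_k$ apply $D$ along mode $k$.

**Definition 2 (t-CTV [1]).** For a set $\Gamma$ of $\gamma$ modes, $\|\mathcal X\|_{\text{t-CTV}}=f(\mathcal X)/\gamma$, where $f(\mathcal X)=\sum_{k\in\Gamma}\|\nabla_k\mathcal X\|_\circledast$.

Throughout, $\{1,2\}\subseteq\Gamma$, and the transform is the DFT along each $k\in\Gamma$ with $k\ge3$. This covers the sets $\{1,2\}$, $\{1,2,3\}$ and $\{1,2,4\}$ proposed in [1], with the default transform used there. On faces, the gradients act by
$$\nabla_1:X_s\mapsto DX_s,\qquad\nabla_2:X_s\mapsto X_sD^{\mathrm T},\qquad\nabla_k:X_s\mapsto\zeta_{k,s}X_s\quad(k\ge3),$$
where $|\zeta_{k,s}|=2|\sin(\pi s_k/n_k)|$.

For the target $\mathcal T_0$, define
$$\mathcal S_k=\operatorname{sgn}(\nabla_k\mathcal T_0),\quad\mathcal P_k=\mathcal S_k\mathcal S_k^*,\quad\mathcal P_k'=\mathcal S_k^*\mathcal S_k,\quad\mathcal Z_k=\nabla_k^{\mathrm T}\mathcal S_k,\quad\mathcal Z=\sum_{k\in\Gamma}\mathcal Z_k.$$
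Let $\Pi_k^\perp\mathcal X=(\mathcal I-\mathcal P_k)\mathcal X(\mathcal I-\mathcal P_k')$ and $\Pi_k=\mathrm{Id}-\Pi_k^\perp$.

The subgradients of the nuclear norm at $U\Lambda V^*$ are the matrices $UV^*+W$ with $U^*W=0$, $WV=0$ and $\|W\|\le1$ [16]. So the directional derivative of $f$ is
$$f'(\mathcal T_0;\mathcal H)=\langle\mathcal Z,\mathcal H\rangle+\Delta(\mathcal H),\qquad\Delta(\mathcal H):=\sum_{k\in\Gamma}\|\Pi_k^\perp\nabla_k\mathcal H\|_\circledast. \tag{3}$$

## 5 Tensor Completion via t-CTV Minimization

### 5.1 Models

Let $\Omega\sim\operatorname{Ber}(p)$. The model of [1] is
$$\min_{\mathcal T}\ \|\mathcal T\|_{\text{t-CTV}}\quad\text{s.t.}\quad\mathcal T=\mathcal T_0\text{ on }\Omega. \tag{4}$$
We also consider the model obtained by adjoining $\nabla_0=\mathrm{Id}$ to the gradients:
$$\min_{\mathcal T}\ \sum_{k\in\Gamma\cup\{0\}}\|\nabla_k\mathcal T\|_\circledast\quad\text{s.t.}\quad\mathcal T=\mathcal T_0\text{ on }\Omega. \tag{5}$$

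### 5.2 Incoherence and Smoothness Conditions

**Definition 3 (incoherence).** For $\nu\in(0,1]$, the gradients of $\mathcal T_0$ are *$\nu$-incoherent* if $\|\mathcal S_k\|_{\infty,2}^2\le\nu$ for all $k\in\Gamma$.

For the DFT, the standard incoherence conditions of [1] with parameter $\mu$ and t-SVD rank $R$ read
$$\operatorname{av}_s\|U_{k,s}^*e_i\|^2\le\frac{\mu R}{n_1\ell},\qquad\operatorname{av}_s\|V_{k,s}^*e_j\|^2\le\frac{\mu R}{n_2\ell}, \tag{6}$$
where $\mathcal U_k,\mathcal V_k$ are the skinny t-SVD factors of $\nabla_k\mathcal T_0$. They imply Definition 3 with $\nu=\mu R/(n_{(2)}\ell)$. With this $\nu$, the sampling condition of [1] is (1), up to the value of $c_0$.

**Definition 4 (roughness).** Such a tensor has *roughness at most* $\omega\in(0,2]$ if
$$\|\mathcal Z_k\|_{\infty,2}^2\le\omega^2\nu\quad(k\in\Gamma),\qquad\|\mathcal Z_1\|,\|\mathcal Z_2\|\le\omega.$$
For an arbitrary tensor we also put $\sigma=\max_{k\in\Gamma}|\mathcal Z_k|_2^2/n_{(2)}$.

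The value $\omega=2$ is always admissible, so Definition 4 adds no hypothesis. Singular vectors that vary on a length scale $w$ typically give $\omega\asymp1/w$. The number $\sigma$ is an averaged version of $\omega^2\nu$, and $\sigma\le\omega^2\nu$.

### 5.3 Main Results

Let $V(L)=\prod_{k\in\Gamma}\min(L,n_k)$ be the volume of a box of side $L$ in the smooth modes. Fix $\beta\ge1$. Constants $C$ depend only on $\gamma$, $\kappa$ and $\beta$.

**Theorem 1 (exact recovery).** Let $\mathcal T_0$ have $\nu$-incoherent gradients and roughness at most $\omega$. Suppose that for some $L\in[1,n_{(2)}]$,
$$p\ge C\Big(\nu+\omega^2\nu L+\frac1{V(L)}\Big)\log N. \tag{7}$$
Then $\mathcal T_0$ is the unique solution of (4) with probability at least $1-N^{-\beta}$.

The length $L$ appears only in the analysis. The next theorem shows that the trade-off between the last two terms of (7) is real. It needs no incoherence.

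**Theorem 2 (failure).** Let $\mathcal T_0$ be any tensor with $\sigma>0$. If $L\in[1,n_{(2)}]$ and $p\le1/V(L)$, then
$$\mathbb P\{\mathcal T_0\text{ is a solution of (4)}\}\le C\sqrt{\frac p{\sigma L}},$$
where $C$ depends only on $\gamma$.

**Corollary 1.** Let $n_k=n$ for all $k\in\Gamma$.

(a) Under the hypotheses on $\mathcal T_0$ in Theorem 1, and with $\nu\ge n^{-\gamma}$, the conclusion of that theorem holds if
$$p\ge C\big(\nu+(\omega^2\nu)^{\gamma/(\gamma+1)}\big)\log N.$$
In particular, $p\ge C\nu^{\gamma/(\gamma+1)}\log N$ always suffices, and $p\ge C\nu\log N$ suffices when $\omega\le\nu^{1/(2\gamma)}$.

(b) If $p\ge n^{-\gamma}$, then $\mathcal T_0$ solves (4) with probability at most $C(p^{(\gamma+1)/\gamma}/\sigma)^{1/2}$.

The value of $\nu$ coming from (6) is at least $1/n$, so part (a) applies to it. Part (b) refutes (1).

**Proposition 1 (counterexample).** Use the DFT and fix $d$. Let $n_k=n$ for $k\in\Gamma$ and $n_k\le n$ otherwise. Let $w\ge2$ with $2w\mid n$, and let $u\in\{\pm1\}^n$ change sign every $w$ steps. Put $\mathcal T_0(:,:,0)=uu^{\mathrm T}$ and $\mathcal T_0(:,:,t)=0$ for $t\ne0$.

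Then (6) holds with $R=1$ and $\mu=w\ell$, so that $\nu=w/n$. For $p\ge n^{-\gamma}$,
$$\mathbb P\{\mathcal T_0\text{ is a solution of (4)}\}\le C\big(np^{(\gamma+1)/\gamma}\big)^{1/2}.$$
At $p=c_0\nu\log^2N$ this tends to zero for every constant $c_0$, provided $w=o(n^{1/(\gamma+1)}/\log^2n)$.

The tile width $w$ may grow polynomially, so sparse gradients do not rescue (1). The choice $w=2$ shows that the exponent $\gamma/(\gamma+1)$ is exact. The next family shows that both terms in Corollary 1(a) are needed as rank and roughness vary.

**Proposition 2 (sharpness).** Use the DFT, and let $n_k=n$ for $k\in\Gamma$. Let $w\ge4$ and $Rw\mid n$. There is a tensor of t-SVD rank $R$ with $\nu=3R/n^{\gamma-1}$, $\omega\le C/w$ and $\sigma\ge\nu/w^2$. If $p\le\min\{1/2,\ \nu\log(n)/12\}$, it solves (4) with probability at most $e^{-\sqrt n/4}$.

Combined with Corollary 1(b), this shows that for large $n$ these tensors require
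$$p\gtrsim\min\{1,\nu\log n\}+(\omega^2\nu)^{\gamma/(\gamma+1)}.$$
When $\log N\asymp\log n$, Corollary 1(a) is therefore optimal up to a constant in the smooth regime, and up to one logarithm in general.

The obstruction disappears in model (5).

**Theorem 3.** Let $\mathcal T_0\ne0$ satisfy $\|\mathcal S_k\|_{\infty,2}^2\le\nu$ for all $k\in\Gamma\cup\{0\}$. If $p\ge C\nu\log N$, then $\mathcal T_0$ is the unique solution of (5) with probability at least $1-N^{-\beta}$.

**Remark 1 (method and credit).** A dual certificate for (4) must express the sampling error as a divergence of tensors with small spectral norm. We transport the error over boxes of side $L$. The boxes must contain samples, which costs $1/V(L)$. The transport multiplies the variance by $L$, which costs $\omega^2\nu L$. Dyadic constructions of this kind are familiar from matching and flow problems [17], [18].

The device that saves a logarithm in Appendix C is due to Yan et al. [8]. It symmetrizes the golfing scheme into U-statistics, applies Hoeffding's block representation [19], and chooses moment orders as in [3]. Our residual norm is a slabwise variant of those in [5], [8]. What is new is the gradient-domain iteration with its estimates (Appendices A and B), and the lower bound (Appendix D).

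## 6 Conclusion

Exact completion by t-CTV depends on the smoothness of the singular vectors as well as on their incoherence. Smooth tensors are recovered at the optimal rate $\nu\log N$, while rough ones can require $\nu^{\gamma/(\gamma+1)}$. Whether the logarithm on the second term of Corollary 1(a) can be removed remains open. We make no claim about the robust PCA theorem of [1], and our lower bound does not concern the quality of approximate reconstructions.

## Appendix A: Decomposing the Identity

In Appendices A–C we round $L$ down to a power of two, which changes $V(L)$ by a factor of at most $2^\gamma$. Put
$$\theta=\kappa\nu+\omega^2\nu L+2^\gamma/V(L).$$
Then $\theta\ge1/N$. By (7), we may assume that $p/(\theta\log N)$ exceeds any prescribed constant.

An operator is *$\lambda$-averaging* if it applies a doubly stochastic circulant matrix along each mode of $\Gamma$, and the matrices for modes 1 and 2 have entries at most $1/\lambda$. It acts on faces by
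$$X_s\mapsto c_sAX_sA',\qquad|c_s|\le1. \tag{8}$$
Here $\|A\|,\|A'\|\le1$, and all rows and columns of $A$ and $A'$ have squared length at most $1/\lambda$.

**Lemma 1.** We can write $\mathrm{Id}=\Phi+\sum_{k\in\Gamma}\nabla_k^{\mathrm T}\mathscr W_k$, with $\mathscr W_k=\sum_{\lambda=1,2,4,\dots,L/2}\mathscr W_{k,\lambda}$, so that:

- (a) $\Phi$ is convolution with a probability kernel $\phi$ satisfying $|\phi|_\infty\le2^\gamma/V(L)$;
- (b) $-(2/\lambda)\mathscr W_{k,\lambda}$ is $\lambda$-averaging;
- (c) $\nabla_k^{\mathrm T}\mathscr W_{k,\lambda}$ is a difference of two $\lambda$-averaging operators.

*Proof.* Let $E=I+D^{\mathrm T}$ be the cyclic shift, and let $B_\lambda=\lambda^{-1}\sum_{x=0}^{\lambda-1}E^x$. Then $B_{2\lambda}=\frac12(I+E^\lambda)B_\lambda$ and $E^\lambda-I=\lambda D^{\mathrm T}B_\lambda$. Hence
$$B_\lambda-B_{2\lambda}=-\tfrac\lambda2D^{\mathrm T}B_\lambda^2.$$
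With superscripts denoting modes in $\Gamma$, put $\Phi_\lambda=\prod_kB_\lambda^{(k)}$ and
$$\mathscr W_{k,\lambda}=-\frac\lambda2\,(B_\lambda^{(k)})^2\prod_{k'<k}B_{2\lambda}^{(k')}\prod_{k'>k}B_\lambda^{(k')}.$$
Telescoping over $k$ gives $\Phi_\lambda-\Phi_{2\lambda}=\sum_k\nabla_k^{\mathrm T}\mathscr W_{k,\lambda}$. Summing over $\lambda$ gives the decomposition with $\Phi=\Phi_L$.

In modes 1 and 2, the matrices $B_\lambda$, $B_{2\lambda}$ and $B_\lambda^2$ have entries at most $1/\lambda$. This proves (b) and (c). The entries of $B_L^{(k)}$ are at most $\lceil L/n_k\rceil/L\le2/\min(L,n_k)$, which proves (a). ∎

Define $\mathscr A=\Phi+\sum_k\nabla_k^{\mathrm T}\Pi_k\mathscr W_k$. This operator replaces the tangent projection in the golfing scheme. It satisfies
$$\mathrm{Id}-\mathscr A=\sum_k\nabla_k^{\mathrm T}\Pi_k^\perp\mathscr W_k. \tag{9}$$

## Appendix B: Estimates for One Batch

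For $r\ge2$ and a random tensor $\mathcal Q$, define the norm
$$\|\mathcal Q\|_{(r)}=\max_{\text{slabs }\Sigma}\Big(\mathbb E\big[\,|\mathcal Q_\Sigma|_2^r+\theta^{1-r/2}|\mathcal Q_\Sigma|_r^r\,\big]\Big)^{1/r}.$$

A *batch of rate $q$* consists of $qN$ independent uniform indices $b_u$. Its error operator is
$$\mathscr E\mathcal X=\mathcal X-q^{-1}\sum_u\mathcal X(b_u)\mathfrak e_{b_u}.$$
Throughout this appendix, $\mathcal Q$ is independent of the batch, $\|\mathcal Q\|_{(r)}\le1$, and $\varepsilon:=r\theta/q\le1$.

Independent centered vectors $\xi_u$ in a Hilbert space satisfy the Rosenthal–Pinelis inequality [20, Theorem 4.1]:
$$\mathbb E\Big\|\sum\xi_u\Big\|^r\le C^r\Big[r^{r/2}\Big(\sum\mathbb E\|\xi_u\|^2\Big)^{r/2}+r^r\sum\mathbb E\|\xi_u\|^r\Big].$$
Apply it conditionally on $\mathcal Q$. For fixed vectors $v_b$ this gives
$$\mathbb E\Big\|\sum_b(\mathscr E\mathcal Q)(b)v_b\Big\|^r\le C^r\,\mathbb E\Big[\Big(\frac rq\sum_b\mathcal Q(b)^2\|v_b\|^2\Big)^{r/2}+\frac{r^r}{q^{r-1}}\sum_b|\mathcal Q(b)|^r\|v_b\|^r\Big]. \tag{10}$$

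An operator with matrix $\mathscr M(a,b)$ is *$\vartheta$-spread* if:

- (i) $|\mathscr M(a,b)|\le\vartheta$ for all $a,b$;
- (ii) $\sum_b\mathscr M(a,b)^2\le\vartheta$ for all $a$;
- (iii) $\sum_{\Sigma'}K(\Sigma,\Sigma')\le\vartheta$ for every slab $\Sigma$, where $\Sigma'$ runs over the slabs of the same kind and $K(\Sigma,\Sigma')=\max_{b\in\Sigma'}\sum_{a\in\Sigma}\mathscr M(a,b)^2$.

**Lemma 2.** If $\mathscr M$ is $\vartheta$-spread and $\vartheta\le\theta$, then $\|\mathscr M\mathscr E\mathcal Q\|_{(r)}\le C\sqrt{r\vartheta/q}$.

*Proof.* The operator $\sqrt{\theta/\vartheta}\,\mathscr M$ is $\theta$-spread, so we may take $\vartheta=\theta$. Let $\mathcal Y=\mathscr M\mathscr E\mathcal Q$ and fix a slab $\Sigma$.

Apply (10) with $v_b=(\mathscr M\mathfrak e_b)_\Sigma$, and group the indices $b$ by slabs. By (iii) and Jensen's inequality,
$$\mathbb E\Big(\sum_{\Sigma'}K(\Sigma,\Sigma')|\mathcal Q_{\Sigma'}|_2^2\Big)^{r/2}\le\theta^{r/2},\qquad\sum_{\Sigma'}K(\Sigma,\Sigma')^{r/2}\,\mathbb E|\mathcal Q_{\Sigma'}|_r^r\le\theta^{r-1}.$$
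Hence $\mathbb E|\mathcal Y_\Sigma|_2^r\le C^r(\varepsilon^{r/2}+r\varepsilon^{r-1})$.

Next apply (10) with $v_b=\mathscr M(a,b)$. Use (ii) and Jensen's inequality on the first term, and (i) on the second:
$$\mathbb E|\mathcal Y(a)|^r\le C^r\theta^{-1}(\varepsilon^{r/2}+r\varepsilon^{r-1})\sum_b\mathscr M(a,b)^2\,\mathbb E|\mathcal Q(b)|^r.$$
By (iii), the last sum, summed over $a\in\Sigma$, is at most $\theta\cdot\theta^{r/2-1}$. So $\theta^{1-r/2}\mathbb E|\mathcal Y_\Sigma|_r^r$ obeys the same bound as $\mathbb E|\mathcal Y_\Sigma|_2^r$. Finally, $r\varepsilon^{r-1}\le2^r\varepsilon^{r/2}$. ∎

Call a real tensor $\mathcal M$ with square faces *flat* if
$$\|\mathcal M\|\le1,\qquad\|\mathcal M\|_{\infty,2}^2\le\nu,\qquad\operatorname{av}_s|M_s(i,i')|\le\nu\ \text{ for all }i,i'.$$
If two tensors satisfy the first two bounds and their product has square faces, the product is flat, by Cauchy–Schwarz. Thus $\mathcal P_k$, $\mathcal P_k'$, $\omega^{-1}\mathcal Z_1\mathcal S_1^*$ and $\omega^{-1}\mathcal S_2^*\mathcal Z_2$ are flat.

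**Lemma 3.** Let $\mathscr K$ be $\lambda$-averaging with $\lambda\ge1$, and let $\mathcal Y=\mathscr K\mathscr E\mathcal Q$. For flat $\mathcal M$ and $\mathcal M'$,
$$\|\mathcal M\mathcal Y\|_{(r)},\ \|\mathcal Y\mathcal M'\|_{(r)},\ \|\mathcal M\mathcal Y\mathcal M'\|_{(r)}\le C\sqrt{\frac{r\nu}{q\lambda}}. \tag{11}$$
Moreover,
$$(\mathbb E\|\mathcal Y\|^r)^{1/r}\le CN^{3/r}\sqrt{\frac r{q\lambda}}. \tag{12}$$

*Proof. One-sided products.* In the notation (8), put $\widetilde M_s=c_sM_sA$. These faces also satisfy the flatness bounds, since $A$ is a doubly stochastic contraction. The operator $\mathcal X\mapsto\mathcal M(\mathscr K\mathcal X)$ has matrix
$$\mathscr M\big((i,j,t),(i',j',t')\big)=A'(j',j)\,\operatorname{av}_s\overline{F_{st}}F_{st'}\widetilde M_s(i,i').$$
Its entries are at most $\kappa\nu/\lambda$ in absolute value.

Put $G(i,i')=\operatorname{av}_s|\widetilde M_s(i,i')|^2$. The row and column sums of $G$ are at most $\nu$. By Parseval, the sum of the squared entries of $\mathscr M$ over either $t$ or $t'$ is at most $\kappa A'(j',j)^2G(i,i')$. This gives (ii) with $\vartheta=\kappa\nu/\lambda$. It also gives $K\le\kappa G(i,i')/\lambda$ for horizontal slabs and $K\le\kappa\nu A'(j',j)^2$ for lateral slabs, and hence (iii). Lemma 2 now applies. Right multiplication is symmetric.

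*Two-sided products.* Let $\Sigma$ be the $i$-th horizontal slab, and put $x=|(\mathcal M\mathcal Y)_\Sigma|_2$. Then $|(\mathcal M\mathcal Y\mathcal M')_\Sigma|_2\le x$. By (2), every entry of this slab is bounded by
$$\sqrt\kappa\,\operatorname{av}_s\|e_i^{\mathrm T}M_sY_s\|\,\|M_s'e_j\|\le\sqrt{\kappa\nu}\,x\le\sqrt\theta\,x.$$
So $\theta^{1-r/2}|(\mathcal M\mathcal Y\mathcal M')_\Sigma|_r^r\le x^r$. Lateral slabs are controlled in the same way by $\mathcal Y\mathcal M'$. This proves (11).

*Spectral norm.* We use the matrix Bernstein inequality [21, Theorem 1.6]. Let $\xi_u$ be independent centered $n_1\times n_2$ matrices with $\|\xi_u\|\le b_0$, and suppose that $\|\sum\mathbb E\xi_u\xi_u^*\|$ and $\|\sum\mathbb E\xi_u^*\xi_u\|$ are at most $v$. Then
$$\mathbb P\Big\{\Big\|\sum\xi_u\Big\|\ge x\Big\}\le(n_1+n_2)\exp\frac{-x^2}{2v+2b_0x/3}.$$

Given $\mathcal Q$, the matrix $-Y_s$ is a sum of centered copies of $q^{-1}\mathcal Q(i,j,t)c_sF_{st}Ae_ie_j^{\mathrm T}A'$, with $(i,j,t)$ uniform. Its left variance is dominated by
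$$\frac\kappa{q\lambda}\,A\operatorname{diag}\big(|\mathcal Q(i,:,:)|_2^2\big)A^{\mathrm T},$$
and the right variance is similar. We may therefore take
$$v=\frac{\kappa\|\mathcal Q\|_{\infty,2}^2}{q\lambda},\qquad b_0=\frac{2\sqrt\kappa\,|\mathcal Q|_\infty}{q\lambda}.$$
Take a union bound over $s$ and integrate the tail. The conditional $L^r$ norm of $\|\mathcal Y\|$ is at most $C(\sqrt{r'v}+r'b_0)$, where $r'=r+\log N\le rN^{1/r}$.

Also $\mathbb E\|\mathcal Q\|_{\infty,2}^r\le N$ and $\mathbb E|\mathcal Q|_\infty^r\le N\theta^{r/2-1}\le N^2\theta^{r/2}$. Thus
$$(\mathbb E\|\mathcal Y\|^r)^{1/r}\le CN^{3/r}\Big(\sqrt{\frac r{q\lambda}}+\frac{r\sqrt\theta}{q\lambda}\Big).$$
Since $\varepsilon\le1$, this gives (12). ∎

**Lemma 4.** We have
$$\|\mathscr A\mathscr E\mathcal Q\|_{(r)}\le C\sqrt\varepsilon,\qquad(\mathbb E\|\mathscr W_k\mathscr E\mathcal Q\|^r)^{1/r}\le CN^{3/r}\sqrt{\varepsilon L/\theta}.$$

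*Proof.* The second bound follows from Lemma 1(b), from (12), and from $\sum_\lambda\sqrt\lambda\le C\sqrt L$.

For $\Phi$, the sums in (ii) and (iii) both equal $|\phi|_2^2\le|\phi|_\infty\le\theta$. So $\Phi$ is $\theta$-spread and contributes at most $C\sqrt\varepsilon$.

For the other terms, let $\mathcal W=\mathscr W_{k,\lambda}\mathscr E\mathcal Q$. According to the value of $k$,
$$\begin{aligned}
\nabla_1^{\mathrm T}\Pi_1\mathcal W&=(\mathcal Z_1\mathcal S_1^*)\mathcal W(\mathcal I-\mathcal P_1')+(\nabla_1^{\mathrm T}\mathcal W)\mathcal P_1',\\
\nabla_2^{\mathrm T}\Pi_2\mathcal W&=(\mathcal I-\mathcal P_2)\mathcal W(\mathcal S_2^*\mathcal Z_2)+\mathcal P_2(\nabla_2^{\mathrm T}\mathcal W),\\
\nabla_k^{\mathrm T}\Pi_k\mathcal W&=\Pi_k\nabla_k^{\mathrm T}\mathcal W\qquad(k\ge3).
\end{aligned}$$
By Lemma 1(b), Lemma 1(c) and (11), each has norm at most $C(1+\omega\lambda)\sqrt{r\nu/(q\lambda)}$. Summing over dyadic $\lambda$ gives
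$$C\sqrt{r/q}\,\big(\sqrt\nu+\omega\sqrt{\nu L}\big)\le C\sqrt\varepsilon.\qquad∎$$

## Appendix C: Proofs of Theorems 1 and 3

**Proof of Theorem 1.**

*Step 1: initial bounds.* For a deterministic tensor $\mathcal Q$ and every $r\ge2$,
$$\|\mathcal Q\|_{(r)}\le\rho(\mathcal Q):=2\max\{\|\mathcal Q\|_{\infty,2},\ \theta^{-1/2}|\mathcal Q|_\infty\}.$$
We have $\mathcal Z_k=\mathcal Z_k\mathcal P_k'$ for $k\ne2$, and $\mathcal Z_2=\mathcal P_2\mathcal Z_2$. So (2) and Cauchy–Schwarz give $|\mathcal Z_k|_\infty\le\sqrt\kappa\,\omega\nu$. Hence $\rho(\mathcal Z_k)\le2\omega\sqrt\nu$, and in particular
$$\rho(\mathcal Z)\le6\gamma\sqrt{\theta/L},\qquad\rho(\mathfrak e_a)\le2\sqrt N. \tag{13}$$

*Step 2: independent draws.* A Poisson number of uniform draws, with mean $pN$, hits each index independently with probability $1-e^{-p}\le p$. These draws can therefore be coupled to lie in $\Omega$. Their number is at least $m=\lfloor pN/2\rfloor$, except with probability at most $e^{-pN/8}\le N^{-\beta}/2$.

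It thus suffices to treat $m$ independent uniform indices $b_1,\dots,b_m$. Put $\tau=\lceil\log N\rceil$ and $\varepsilon_0=4\tau\theta N/m$. By (7), $m\ge\tau$, and $\varepsilon_0$ is as small a constant as we wish.

*Step 3: a telescoping identity.* Let $\mathscr E_u\mathcal X=\mathcal X-N\mathcal X(b_u)\mathfrak e_{b_u}$. Following [8], let $\mathscr N_j$ be the average of
$$\mathscr E_{u_j}\mathscr A\mathscr E_{u_{j-1}}\cdots\mathscr A\mathscr E_{u_1}$$
over all $j$-tuples of distinct labels in $\{1,\dots,m\}$.

Let $\mathcal H$ vanish at every $b_u$. Each $\mathscr E_u$ is self-adjoint and fixes $\mathcal H$. Therefore
$$\langle\mathscr N_1\mathcal Q,\mathcal H\rangle=\langle\mathcal Q,\mathcal H\rangle,\qquad\langle\mathscr N_{j+1}\mathcal Q,\mathcal H\rangle=\langle\mathscr A\mathscr N_j\mathcal Q,\mathcal H\rangle.$$
Telescoping and using (9), we get
$$\langle\mathcal Q,\mathcal H\rangle=\sum_{j=1}^\tau\sum_k\langle\mathscr W_k\mathscr N_j\mathcal Q,\ \Pi_k^\perp\nabla_k\mathcal H\rangle+\langle\mathscr A\mathscr N_\tau\mathcal Q,\mathcal H\rangle. \tag{14}$$

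*Step 4: moments.* Fix $j\le\tau$. A permutation of the labels determines $j$ consecutive disjoint batches of size $\lfloor m/j\rfloor$. They are independent, and their rate satisfies $q\ge m/(2jN)$.

The error operator of a batch is the mean of its $\mathscr E_u$. By multilinearity, $\mathscr N_j$ is the average over permutations of the product in Step 3, formed with these $j$ batch operators.

Take $r=2\tau/j\ge2$. Then $r\theta/q\le\varepsilon_0$ and $N^{3/r}\le e^{3j/2}$. Iterate Lemma 4, and apply Minkowski's inequality to the average over permutations. For deterministic $\mathcal Q$ this gives
$$(\mathbb E\|\mathscr W_k\mathscr N_j\mathcal Q\|^r)^{1/r}\le(C_1\sqrt{\varepsilon_0})^j\sqrt{L/\theta}\,\rho(\mathcal Q),$$
$$(\mathbb E|\mathscr A\mathscr N_\tau\mathcal Q|_1^2)^{1/2}\le(C_1\sqrt{\varepsilon_0})^\tau\rho(\mathcal Q).$$
In the second bound, a factor $N\le e^\tau$ has been absorbed into $C_1^\tau$.

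Let $\eta=1/(48\gamma)$. Since $jr=2\tau$, Markov's inequality shows that each of the bounds
$$\|\mathscr W_k\mathscr N_j\mathcal Q\|\le\eta^j\sqrt{L/\theta}\,\rho(\mathcal Q),\qquad|\mathscr A\mathscr N_\tau\mathcal Q|_1\le\eta^\tau\rho(\mathcal Q)$$
fails with probability at most $(C_1\sqrt{\varepsilon_0}/\eta)^{2\tau}$. For small $\varepsilon_0$, they hold simultaneously for all $j$, all $k$ and all $\mathcal Q\in\{\mathcal Z\}\cup\{\mathfrak e_a\}_a$, except with probability at most $N^{-\beta}/2$.

*Step 5: uniqueness.* Work on this event, and put $\delta=2\eta\sqrt{L/\theta}\,\Delta(\mathcal H)$. For the tensors $\mathcal Q$ just listed, (14) gives
$$|\langle\mathcal Q,\mathcal H\rangle|\le\rho(\mathcal Q)\big(\delta+\eta^\tau|\mathcal H|_\infty\big).$$
Take $\mathcal Q=\mathfrak e_a$ and use $\sqrt N\eta^\tau\le1/4$. We obtain $|\mathcal H|_\infty\le4\sqrt N\delta$. So $\Delta(\mathcal H)>0$ when $\mathcal H\ne0$, and $\eta^\tau|\mathcal H|_\infty\le\delta$.

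Now take $\mathcal Q=\mathcal Z$. By (13),
$$|\langle\mathcal Z,\mathcal H\rangle|\le2\delta\rho(\mathcal Z)\le24\gamma\eta\,\Delta(\mathcal H)=\tfrac12\Delta(\mathcal H).$$
By convexity and (3), $f(\mathcal T_0+\mathcal H)-f(\mathcal T_0)\ge\Delta(\mathcal H)/2>0$ for every nonzero feasible perturbation $\mathcal H$. ∎

**Proof of Theorem 3.** Include $k=0$ in the definitions of $f$, $\mathcal Z$ and $\Delta$. Take $L=1$ and $\theta=\kappa\nu$. Since $|\mathcal S_0|_2^2\ge1/\ell$, we have $\theta\ge1/N$.

Put $\mathscr A=\Pi_0$, $\mathscr W_0=\mathrm{Id}$, and $\mathscr W_k=0$ for $k\in\Gamma$. Then (9) holds. Lemmas 2 and 3 used only $\theta\ge\max(\kappa\nu,1/N)$. The identity is $1$-averaging, so Lemma 3 gives both bounds of Lemma 4. Step 1 with $\omega=2$ gives $\rho(\mathcal Z)\le4(\gamma+1)\sqrt\nu$, so (13) holds. Steps 2–5 now apply without change. ∎

## Appendix D: Proof of Theorem 2

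We show that $-\mathcal Z$ is a descent direction, and that its values on $\Omega$ can be cancelled at small cost.

**Lemma 5.** We have $\Pi_k^\perp\nabla_k\mathcal Z=0$ for all $k\in\Gamma$, and $|\mathcal Z|_2^2\ge n_{(2)}\sigma$.

*Proof.* Fix a face. Let $X$, $G_k$ and $Z_k$ be the corresponding faces of $\mathcal T_0$, $\nabla_k\mathcal T_0$ and $\mathcal Z_k$. The sign of a matrix is both a left and a right multiple of that matrix. So, for suitable matrices $M_1,\dots,M_4$,
$$Z_1=M_1DX,\qquad Z_2=XD^{\mathrm T}M_2,\qquad Z_{k'}=|\zeta_{k',s}|\operatorname{sgn}X=M_3X=XM_4\quad(k'\ge3).$$
Applying $\nabla_k$ to any of these gives a left or a right multiple of $G_k$. The projection $\Pi_k^\perp$ annihilates such matrices, which proves the first claim.

Let $X=U\Lambda V^*$ be a compact SVD. Since $G^*\operatorname{sgn}G$ and $(\operatorname{sgn}G)G^*$ are positive semidefinite, we have:

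- $Z_k=Z_kVV^*$ and $X^*Z_k\succeq0$ for $k\ne2$;
- $Z_{k'}=UU^*Z_{k'}$ and $Z_{k'}X^*\succeq0$ for $k'\ne1$.

Any two distinct modes can be labelled $k\ne2$ and $k'\ne1$. Then $P=\Lambda U^*Z_kV$ and $P'=U^*Z_{k'}V\Lambda$ are positive semidefinite, and
$$\operatorname{tr}(Z_k^*Z_{k'})=\operatorname{tr}\big((U^*Z_kV)^*U^*Z_{k'}V\big)=\operatorname{tr}(P\Lambda^{-1}P'\Lambda^{-1})\ge0.$$
Hence $|\mathcal Z|_2^2\ge\sum_k|\mathcal Z_k|_2^2\ge n_{(2)}\sigma$. ∎

If two indices agree outside $\Gamma$, define their *distance* as the largest cyclic distance between their coordinates. Otherwise their distance is infinite.

For an integer $1\le h\le n_{(2)}$, define
$$\psi_h(x)=\prod_{k\in\Gamma}g_k(x_k)\prod_{k\notin\Gamma}\mathbf 1\{x_k=0\}.$$
If $h>n_k/2$, take $g_k\equiv1$. Otherwise take $g_k(x)=\cos^2(\pi x/2h)$ for $|x|\le h$, and zero elsewhere. Then $\psi_h(0)=1$, and $\psi_h$ vanishes at distance $h$ or more from the origin. Also $|D^jg_k|_\infty\le(\pi/h)^j$ for $j=0,1,2$.

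**Lemma 6.** Let $\Xi$ be a set of indices at pairwise distance at least $h$, and let $\mathcal J=\sum_{a\in\Xi}y_a\psi_h(\cdot-a)$. Then $f(\mathcal J)\le C\sqrt{n_{(2)}/h}\,|y|_2$.

*Proof.* By symmetry, assume $n_2=n_{(2)}$. Let $\Gamma'=\Gamma\setminus\{1\}$ and
$$\mathscr D=\prod_{k\in\Gamma'}(\mathrm{Id}+h^2\nabla_k^{\mathrm T}\nabla_k)^{1/2}.$$
This operator multiplies each face on the right by an invertible matrix $M_s$. Using $|\sin(\pi x/n_k)|\ge2|x|/n_k$ for $|x|\le n_k/2$, we get
$$\operatorname{av}_s\|M_s^{-1}\|_{\mathrm F}^2=n_2\prod_{k\in\Gamma'}\frac1{n_k}\sum_{x\in\mathbb Z_{n_k}}\frac1{1+4h^2\sin^2(\pi x/n_k)}\le n_2\prod_{k\in\Gamma'}\Big(\frac1{n_k}+\frac\pi{4h}\Big)\le\frac{Cn_2h}{V(h)}.$$
Since $\|G\|_*\le\|GM_s\|_{\mathrm F}\|M_s^{-1}\|_{\mathrm F}$, Cauchy–Schwarz gives
$$\|\nabla_k\mathcal J\|_\circledast^2\le\frac{Cn_2h}{V(h)}\,|\mathscr D\nabla_k\mathcal J|_2^2=\frac{Cn_2h}{V(h)}\sum_{I\subseteq\Gamma'}\big|h^{|I|}\nabla_I\nabla_k\mathcal J\big|_2^2,$$
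where $\nabla_I=\prod_{k'\in I}\nabla_{k'}$.

Each mode is differenced at most twice. So $h^{|I|}\nabla_I\nabla_k\psi_h$ is bounded by $C/h$ and is supported in the ball of radius $2h$.

Such a ball has at most $5^\gamma V(h)$ points. It is covered by $5^\gamma$ sets of diameter less than $h$, so it contains at most $5^\gamma$ points of $\Xi$. The translated supports therefore overlap at most $5^\gamma$ times. Each term of the last sum is then at most $CV(h)h^{-2}|y|_2^2$, and the claim follows. ∎

**Proof of Theorem 2.** Round $L$ down to a power of two. This preserves $pV(L)\le1$ and affects only the constant.

For $a\in\Omega$, let $h(a)\le L$ be the largest power of two such that every other point of $\Omega$ is at distance at least $h(a)$ from $a$. Put
$$\mathcal J=\sum_{a\in\Omega}\mathcal Z(a)\,\psi_{h(a)}(\cdot-a).$$
Then $\mathcal J=\mathcal Z$ on $\Omega$, so $\mathcal J-\mathcal Z$ is a feasible direction. By (3) and Lemma 5,
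$$f'(\mathcal T_0;\mathcal J-\mathcal Z)=f'(\mathcal T_0;\mathcal J)-|\mathcal Z|_2^2\le f(\mathcal J)-|\mathcal Z|_2^2.$$
Thus $\mathcal T_0$ can be a solution only if $f(\mathcal J)\ge|\mathcal Z|_2^2$.

If $h(a)=h<L$, another sample lies at distance less than $2h$ from $a$. There are at most $4^\gamma V(h)$ such positions. Also $V(h)\le(h/L)^2V(L)$, because $1,2\in\Gamma$ and $L\le n_{(2)}$. Hence
$$\mathbb P\{a\in\Omega,\ h(a)=h\}\le4^\gamma p\,(h/L)^2.$$
This bound is trivially true for $h=L$ as well.

Apply Lemma 6 to each class $\{a\in\Omega:h(a)=h\}$, and then use Jensen's inequality:
$$\mathbb Ef(\mathcal J)\le C\sum_{h=1,2,4,\dots,L}\sqrt{\frac{n_{(2)}p}h}\,\frac hL\,|\mathcal Z|_2\le C\sqrt{\frac{n_{(2)}p}L}\,|\mathcal Z|_2.$$
Markov's inequality and $|\mathcal Z|_2^2\ge n_{(2)}\sigma$ complete the proof. ∎

## Appendix E: The Corollary and the Examples

**Proof of Corollary 1.** Here $V(L)=L^\gamma$. For (a), apply Theorem 1 with $L=\min\{n,(\omega^2\nu/4)^{-1/(\gamma+1)}\}$ and use $n^{-\gamma}\le\nu$. For (b), apply Theorem 2 with $L=p^{-1/\gamma}$. ∎

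**Proof of Proposition 1.** Every face of $\mathcal T_0$ equals $uu^{\mathrm T}$. The faces of the t-SVD factors of the gradients can be taken to be unimodular multiples of $u/\sqrt n$ or of $Du/\|Du\|$.

The vector $Du$ has $n/w$ nonzero entries, each equal to $\pm2$. This gives (6) with $\mu=w\ell$. No two of these entries are adjacent, so
$$|\mathcal Z_1|_2^2=\|D^{\mathrm T}Du\|^2/\|Du\|^2=2.$$
Thus $\sigma\ge2/n$, and Corollary 1(b) applies. ∎

**Proof of Proposition 2.** Let $b=n/R$ and $\ell_0=n^{\gamma-2}$. For $0\le c<R$, put $u_c(i)=\sin^2(\pi i/w)$ on the block $cb\le i<(c+1)b$, and zero elsewhere. Then $v_c=Du_c$ equals $\sin(\pi/w)\sin(\pi(2i+1)/w)$ on the same block and vanishes elsewhere. Hence
$$\|u_c\|^2=3b/8,\qquad\|v_c\|^2=(b/2)\sin^2(\pi/w).$$

Let $g(t)=1$ if $t_k=0$ for all $k\notin\Gamma$, and let $g(t)=0$ otherwise. Put
$$\mathcal T_0(:,:,t)=g(t)\sum_cu_cu_c^{\mathrm T}.$$
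A fraction $1/\ell_0$ of its faces equal $\ell_0\sum_cu_cu_c^{\mathrm T}$, and the others vanish. Its gradients along the modes $k\in\Gamma$ with $k\ge3$ vanish. On the nonzero faces,
$$S_1=\sum_c\frac{v_cu_c^{\mathrm T}}{\|v_c\|\|u_c\|},\qquad S_2=S_1^{\mathrm T}.$$
So $\nu=3/(b\ell_0)$ is admissible.

The vectors $D^{\mathrm T}v_c/\|v_c\|$ have entries of size $O(1/(w\sqrt b))$. Each is supported on at most $b+1$ indices, and each index lies in at most two supports. This gives $\omega\le C/w$.

Next, $\langle D^{\mathrm T}v_c,u_c\rangle=\|v_c\|^2$. Therefore
$$\frac{\|D^{\mathrm T}v_c\|}{\|v_c\|}\ge\frac{\|v_c\|}{\|u_c\|}\ge\frac2w,\qquad\sigma\ge\frac{4R}{n\ell_0w^2}\ge\frac\nu{w^2}.$$

At least $n/4$ indices $i$ satisfy $\cos(2\pi i/w)\le0$. For such an $i$ in block $c$, we have $u_c(i)\ge1/2$ and
$$(D^{\mathrm T}v_c)(i)=-\big(1-\cos(2\pi/w)\big)\cos(2\pi i/w)\ge0.$$
Let $\mathcal H_i(:,:,t)=g(t)e_iu_c^{\mathrm T}$. The rows of each gradient face of $\mathcal H_i$ lie in the row space of the corresponding gradient face of $\mathcal T_0$. So $\Delta(\mathcal H_i)=0$. Moreover,
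$$\langle\mathcal Z,\mathcal H_i\rangle=(D^{\mathrm T}v_c)(i)\frac{\|u_c\|}{\|v_c\|}+u_c(i)\frac{\|v_c\|}{\|u_c\|}>0.$$
By (3), $\mathcal T_0$ is not a solution if $\Omega$ misses the support of some $\mathcal H_i$.

We finish with the missed-row count of [3]. These supports are disjoint, and each has at most $3/\nu$ points. Each is missed independently, with probability at least $e^{-6p/\nu}\ge n^{-1/2}$. The probability that none is missed is at most $e^{-\sqrt n/4}$. ∎
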